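\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde O}
\newcommand{\hth}{\hat\theta}
\newcommand{\tth}{\tilde\theta}
\newcommand{\cD}{\mathcal{D}}

\title{Second-Order Accurate Conformal Prediction\\ via Approximate Leave-One-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cong and Liu accelerate Jackknife+ by replacing its $n$ refits with approximate leave-one-out (ALO) estimators. For Gaussian designs of dimension proportional to $n$, they bound the approximation error at the test point by $\tO(n^{-1/2})$ and deduce coverage at least $1-2\alpha-o(1)$. We sharpen the approximation error to $\tO(n^{-1})$ under weaker assumptions. Our main result is that, for smooth losses, penalties and response densities, the same interval has coverage $1-\alpha+\tO(n^{-1})$. Up to logarithms this is optimal and matches full conformal prediction, whereas stability arguments stop at $n^{-1/2}$. For arbitrary sub-Gaussian designs we find that the coverage error is an explicit skewness term, which can cause undercoverage of order $n^{-1/2}$, and we remove it by one correction step. The proof uses integration by parts to show that the Bahadur remainder of the dependent leave-one-out scores has mean $\tO(n^{-1})$.
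\end{abstract}

\section{Introduction}

Given data $\cD=\{(x_i,y_i)\}_{i=1}^n$ and a covariate $x_{n+1}\in\mathbb R^p$, we want an interval that contains $y_{n+1}$ with probability $1-\alpha$. In the absence of ties, full conformal prediction meets this target to within $1/(n+1)$ \cite{vovk,lei}, at the price of one refit for every candidate response. Jackknife+ \cite{barber} needs $n$ refits and guarantees $1-2\alpha$. Cong and Liu \cite{congliu} reduce the cost to a single fit by using ALO estimators, and they prove that the guarantee $1-2\alpha$ survives asymptotically when $n/p$ is fixed.

This leaves open how well the fast interval is calibrated. When $p$ is proportional to $n$, deleting one observation typically moves a prediction by about $n^{-1/2}$, and the available bounds on the ALO error are of that order too. An argument that compares intervals sample by sample therefore loses $n^{-1/2}$ in coverage. This is a large loss on the scale of conformal calibration, since such a perturbation can move a residual past about $\sqrt n$ others.

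We compute the coverage to order $n^{-1}$, up to logarithms. All effects of order $n^{-1/2}$ cancel except for one skewness term, and that term is negligible for the designs considered in \cite{congliu}.

\medskip\noindent{\bf Contribution.}
\begin{itemize}
\item We improve the main bound of \cite{congliu} on $\max_i|x_{n+1}^\top(\tth_{/i}-\hth_{/i})|$ from $\tO(n^{-1/2})$ to the sharp order $\tO(n^{-1})$, without Gaussianity or any added assumption (Theorems~\ref{t1} and~\ref{t5}).
\item Under additional smoothness, we expand the coverage of exact Jackknife+, ALO Jackknife+ and ALO Jackknife-minmax with remainder $\tO(n^{-1})$ (Theorem~\ref{t2}). For Gaussian designs, ALO Jackknife+ has coverage $1-\alpha+\tO(n^{-1})$ (Theorem~\ref{t3}). This is our main contribution. To our knowledge, the rate is new in the proportional regime even for exact Jackknife+ with ridge regression.
\item We show that ALO Jackknife-minmax overcovers by at least $c/\sqrt n$ for Gaussian designs with squared loss (Theorem~\ref{t4}), and that ALO Jackknife+ can undercover by $c/\sqrt n$ for skewed designs (Theorem~\ref{t5}). A corrected single-fit interval has error $\tO(n^{-1})$ for every sub-Gaussian design (Theorem~\ref{t3}).
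\end{itemize}

\noindent{\bf Related work.}
Barber et al.\ \cite{barber} show that an inflated Jackknife+ interval has coverage close to $1-\alpha$ when the algorithm is stable. Their method gives error $\tO(n^{-1/2})$ in our regime, and we adapt it in Theorem~\ref{t1}(b). Training-conditional coverage is studied in \cite{steinberger,als,liang}, and for full conformal prediction and its fast approximations in \cite{gibbs,amann}. That quantity fluctuates at scale $n^{-1/2}$ even for independent residuals, so bounds on its deviation cannot give our rate. Gasparin \cite{gasparin} obtains a distribution-free, one-sided $1-\alpha$ guarantee for exact Jackknife+ by randomizing its level.

The ALO error at the training covariates is bounded at rate $\tO(n^{-1/2})$ in \cite{rad}, and in root mean square for general strongly convex penalties in \cite{bellec}. The Euclidean error of Newton steps is analysed in \cite{zou,rubinstein}. Theorem~\ref{t1}(a) is a short consequence of a Euclidean bound that, for Gaussian designs and up to logarithms, appears in \cite{zou}. The benefit of a second Newton step is also shown there, for data removal. Our key lemma is a version in expectation of Bahadur's representation \cite{bahadur,kiefer}. Its proof uses Stein's integration by parts \cite{stein}, in the manner of the loop equations of random matrix theory \cite{johansson}.

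\medskip\noindent{\bf Notations.}
Let $X$ have rows $x_i^\top$, let $\mathbf y=(y_1,\dots,y_n)^\top$, and let $\hth$ minimize
\[
L(\theta)=\sum_{j=1}^n\ell(y_j,x_j^\top\theta)+\lambda\sum_{l=1}^p r_l(\theta_l).
\]
The prediction at $x$ is $f(x^\top\hth)$. A subscript $/i$ or $/ij$ means that the indicated observations are deleted. Dots on $\ell(y,z)$ denote derivatives in $z$. We put
\[
\psi_i=\dot\ell(y_i,x_i^\top\hth),\qquad \Delta_i=\hth_{/i}-\hth,\qquad \mu_i=f(x_i^\top\hth_{/i}),\qquad e_i=y_i-\mu_i\qquad(1\le i\le n).
\]
We also write $(x_0,y_0)$ for $(x_{n+1},y_{n+1})$, and $\mu_0=f(x_0^\top\hth)$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Throughout, $\alpha\in[\alpha_0,1-\alpha_0]$ for a fixed $\alpha_0\in(0,1/2)$, and $n$ is sufficiently large. Positive constants $c,C$ depend only on $\alpha_0$ and on the constants $K,\nu,c_M$ in the assumptions. The symbol $\tO(b)$ denotes a deterministic quantity of absolute value at most $b(\log n)^C$.

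\section{Preliminaries}

\subsection{Jackknife+}
Let $k=\lceil(1-\alpha)(n+1)\rceil$, and let $\hat q\{Z_i\}$ be the $k$-th smallest of $Z_1,\dots,Z_n$. Given estimators $\theta^{(1)},\dots,\theta^{(n)}$, put $R_i=|y_i-f(x_i^\top\theta^{(i)})|$ and $P_i=f(x_0^\top\theta^{(i)})$. The intervals of \cite{barber} are
\begin{equation}\label{intervals}
C^{\rm jk+}=\bigl[-\hat q\{R_i-P_i\},\ \hat q\{R_i+P_i\}\bigr],\qquad
C^{\rm mm}=\bigl[\min_iP_i-\hat q\{R_i\},\ \max_iP_i+\hat q\{R_i\}\bigr].
\end{equation}
We write $\hat C^{\rm jk+}$ for the exact Jackknife+ interval, which uses $\theta^{(i)}=\hth_{/i}$.

\subsection{Leave-one-out approximation}
Put $J=\nabla^2L(\hth)$, $B_i=\nabla^2L_{/i}(\hth)$ and $A_i=\nabla^2L_{/i}(\hth_{/i})$. The ALO estimator of \cite{rad} is
\begin{equation}\label{alo}
\tth_{/i}=\hth+\psi_iB_i^{-1}x_i=\hth+\frac{\psi_iJ^{-1}x_i}{1-\ddot\ell(y_i,x_i^\top\hth)\,x_i^\top J^{-1}x_i}.
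\end{equation}
Taking $\theta^{(i)}=\tth_{/i}$ gives the residuals $\tilde R_i$ and the intervals $\tilde C^{\rm jk+}$, $\tilde C^{\rm mm}$ of \cite{congliu}.

\subsection{Assumptions adapted from \cite{rad} and \cite{congliu}}

\begin{assumption}\label{a1}
The functions $\ell(y,\cdot)$ and $r_l$ are convex and twice differentiable, and $\lambda r_l''\ge\nu>0$.
\end{assumption}

\begin{assumption}\label{a2}
The pairs $(x_i,y_i)$, $0\le i\le n$, are i.i.d., $p\le Kn$, and $\|u^\top x_1\|_{L^m}\le K\sqrt{m/n}\,\|u\|$ for all $u\in\mathbb R^p$ and $m\ge1$.
\end{assumption}

\begin{assumption}\label{a3}
(a) Let $\ddot{\boldsymbol\ell}_{/i}(\theta)=(\ddot\ell(y_j,x_j^\top\theta))_{j\ne i}$ and $\ddot{\boldsymbol r}(\theta)=(r_l''(\theta_l))_l$. There are $c_1=c_1(n)$ and $c_2=c_2(n)$ such that, with probability at least $1-\eta_n$, for all $i$ and all $t\in[0,1]$,
\[
|\psi_i|\le c_1,\qquad
\|\ddot{\boldsymbol\ell}_{/i}(\hth+t\Delta_i)-\ddot{\boldsymbol\ell}_{/i}(\hth)\|+\lambda\|\ddot{\boldsymbol r}(\hth+t\Delta_i)-\ddot{\boldsymbol r}(\hth)\|\le c_2\|\Delta_i\|.
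\]
(b) The function $f$ is $K$-Lipschitz, and $y_1$ given $x_1$ has a density bounded by $K$.
\end{assumption}

\begin{remark}
The assumptions of \cite{congliu} imply these three, with $c_1,c_2$ polylogarithmic and $\eta_n\to0$. Separability of the penalty enters there through its diagonal Hessian. That paper also requires $x_i\sim N(0,\Sigma)$ with all eigenvalues of order $1/p$, a fixed ratio $n/p$, and a single-index model for the response.
\end{remark}

\subsection{Approximation and coverage bounds in \cite{congliu}}
Theorem~1 of \cite{congliu} states that $\max_i|x_{n+1}^\top(\tth_{/i}-\hth_{/i})|\le\mathrm{polylog}(n)/\sqrt p$ with probability $1-\eta_n-O(n^{-2})$. Its Theorems~3 and~4 deduce that $\tilde C^{\rm jk+}$ and $\tilde C^{\rm mm}$ have coverage at least $1-2\alpha-o(1)$ and $1-\alpha-o(1)$, respectively. Our proofs do not use these results.

\section{Main results}

The second-order results use the following condition in place of Assumption~\ref{a3}.

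\begin{assumption}\label{a4}
(a) The function $\dot\ell$ is $C^3$ in $(y,z)$, its partial derivatives of orders one to three are bounded by $K$, and $|\dot\ell(0,0)|\le K$. Each $r_l$ is $C^4$ with $\lambda|r_l'(0)|,\lambda|r_l'''|,\lambda|r_l''''|\le K$. The function $f$ is $C^2$ with $|f(0)|,|f'|,|f''|\le K$.

(b) The conditional density $\pi(y|x)$ of $y_1$ given $x_1=x$ is $C^2$ in $y$, with $\pi,|\pi'|,|\pi''|\le K$. The scores $s_i=(\pi'/\pi)(y_i|x_i)$ satisfy $\E s_i^2\le K$, and $\|y_1\|_{L^m}\le Km$ for $m\ge1$.

(c) For each $M$ there is $c_M>0$ such that $\PP\{\inf_{|y|\le M}\pi(y|x_1)\ge c_M\}\ge1/2$.
\end{assumption}

Part (a) covers the squared, pseudo-Huber and log-cosh losses, with the ridge penalty or with the ridge plus pseudo-Huber penalty used in the experiments of \cite{congliu}. Parts (b) and (c) hold, for example, if $y=h_1(x)+h_2(x)\xi$, where $\xi$ is independent Gaussian or logistic noise, $h_1(x)$ is sub-exponential, and $h_2$ is bounded above and away from zero. The fitted model need not be correct.

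\subsection{Algorithm}
Besides the two procedures of \cite{congliu}, we consider the following variant.

\begin{algorithm}[H]
\caption{Jackknife+ with corrected ALO estimators}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\cD$, $x_{n+1}$, $\alpha$. \quad \textbf{Output:} an interval $\check C^{\rm jk+}$.
\State Compute $\hth$, $J^{-1}$ and the estimators $\tth_{/i}$ in \eqref{alo}.
\State Set $\check\theta_{/i}=\tth_{/i}-B_i^{-1}\nabla L_{/i}(\tth_{/i})$, applying $B_i^{-1}$ as a rank-one update of $J^{-1}$.
\State Return the first interval in \eqref{intervals} with $\theta^{(i)}=\check\theta_{/i}$.
\end{algorithmic}
\end{algorithm}

Step 2 needs no further fit or matrix factorization. It costs $O(n^2p+np^2)$ operations in total, the same order as forming $J$ when $p\asymp n$.

\subsection{Approximation guarantees}
We begin with what holds without added smoothness.

\begin{theorem}\label{t1}
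Let Assumptions~\ref{a1}, \ref{a2} and \ref{a3}(a) hold.

(a) With probability at least $1-\eta_n-n^{-2}$,
\[
\max_{1\le i\le n}|x_{n+1}^\top\tth_{/i}-x_{n+1}^\top\hth_{/i}|\le Cc_1^2c_2\,\frac{\log n}{n}.
\]

(b) If Assumption~\ref{a3}(b) also holds, the coverage of each of $\tilde C^{\rm jk+}$ and $\tilde C^{\rm mm}$ differs from $1-\alpha$ by at most $C(1+c_1+c_1^2c_2)\sqrt{\log n/n}+C\eta_n$.
\end{theorem}

For the second-order results, let $G$ and $g$ be the distribution function and density of $|e_1|$, and define $q$ by $G(q)=1-\alpha$. Put
\[
b_i=f(x_0^\top\tth_{/i})-\mu_0,\qquad \omega_\pm=\pi(\mu_0\pm q\,|\,x_0).
\]
The key step is the next lemma, which is proved in Section~\ref{s5}.

\begin{lemma}\label{key}
Let Assumptions~\ref{a1}, \ref{a2} and \ref{a4} hold, and fix $\tau\in\{-1,0,1\}$. Let $Z_i=\tilde R_i+\tau b_i$, $Q=\hat q\{Z_i\}$ and $N(t)=\#\{i:Z_i\le t\}$. Let $\bar Q$ be the point of $[q/2,3q/2]$ nearest to $Q$. Then $\PP\{|Q-q|\ge q/2\}+\E(\bar Q-q)^2=\tO(n^{-1})$, and for $\omega\in\{\omega_+,\omega_-\}$,
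\begin{equation}\label{bahadur}
\E\Bigl[\omega\Bigl(\bar Q-q-\frac{k-N(q)}{n\,g(q)}\Bigr)\Bigr]=\tO(n^{-1}).
\end{equation}
The same holds if $\tth_{/i}$ is replaced by $\hth_{/i}$ in $\tilde R_i$ and $b_i$.
\end{lemma}

Even for independent scores, the remainder inside \eqref{bahadur} has size $n^{-3/4}$ \cite{kiefer}, so bounding its absolute value cannot prove the lemma.

We now define the two terms of the expansion. Let
\[
T_i=\nabla^3L_{/i}(\hth_{/i})\bigl[A_i^{-1}x_i,\,A_i^{-1}x_i,\,A_i^{-1}x_i\bigr].
\]
Given $\cD_{/i}$, this is a cubic form in $x_i$. Let $\pi_\pm=\pi(\mu_1\pm q\,|\,x_1)$, and let $\psi_\pm$ be the value of $\psi_1$ for the data set in which $y_1$ is replaced by $\mu_1\pm q$. Set
\begin{equation}\label{kappa}
\kappa_n=\tfrac12\E\bigl[f'(x_1^\top\hth_{/1})\,T_1\,(\pi_+\psi_+^2-\pi_-\psi_-^2)\bigr],\qquad
\beta_n=\E\bigl[\omega_+\max_ib_i+\omega_-\max_i(-b_i)\bigr].
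\end{equation}

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1}, \ref{a2} and \ref{a4}, both $\kappa_n$ and $\beta_n$ are $\tO(n^{-1/2})$, and
\begin{align*}
\PP\{y_{n+1}\in\hat C^{\rm jk+}\}&=1-\alpha+\tO(n^{-1}),\\
\PP\{y_{n+1}\in\tilde C^{\rm jk+}\}&=1-\alpha-\kappa_n+\tO(n^{-1}),\\
\PP\{y_{n+1}\in\tilde C^{\rm mm}\}&=1-\alpha-\kappa_n+\beta_n+\tO(n^{-1}).
\end{align*}
\end{theorem}

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1}, \ref{a2} and \ref{a4} hold.

(a) Suppose that $x_1\sim N(0,\Sigma)$. More generally, suppose that $x_1$ and $-x_1$ have the same law and that $\Var H(x_1)\le Cn^{-1}\E\|\nabla H(x_1)\|^2$ for all smooth $H$. Then $\kappa_n=\tO(n^{-1})$, and hence
\[
\bigl|\PP\{y_{n+1}\in\tilde C^{\rm jk+}\}-(1-\alpha)\bigr|\le\frac{(\log n)^C}{n}.
\]

(b) The interval $\check C^{\rm jk+}$ satisfies the same bound with no further condition on the design.
\end{theorem}

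\begin{remark}
The rate is optimal up to logarithms in every model. The intervals depend on $\alpha$ only through $k$, so their coverage is constant on ranges of $\alpha$ of length $1/(n+1)$. The supremum of the coverage error over $\alpha\in[\alpha_0,1-\alpha_0]$ is therefore at least $1/(2n+2)$.
\end{remark}

\begin{theorem}\label{t4}
Let Assumptions~\ref{a1}, \ref{a2} and \ref{a4} hold with $f(z)=z$, $\ell(y,z)=(y-z)^2/2$, $\lambda r_l''\le K$, $p\ge n/K$, and $x_1\sim N(0,\Sigma)$ with $\Sigma\succeq I/(Kn)$. Then
\[
\frac c{\sqrt n}\le\PP\{y_{n+1}\in\tilde C^{\rm mm}\}-(1-\alpha)\le\frac{(\log n)^C}{\sqrt n}.
\]
\end{theorem}

\section{Discussion}
Two questions about sharpness remain.
\begin{description}
\item[Q1:] Is the correction in Algorithm~\ref{alg} needed when the design is not symmetric?
\item[Q2:] Can the rate in Theorem~\ref{t1}(a) be improved further?
\end{description}
One model answers both.
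\begin{description}
\item[C1] $p=n$, $f(z)=z$, $\ell(y,z)=(y-z)^2/2$, $r_l(0)=r_l'(0)=0$ and $r_l''(t)=2+\tanh t$.
\item[C2] $y_1\sim N(1,1)$ is independent of $x_1$.
\item[C3] The entries of $\sqrt n\,x_1$ are i.i.d.\ $\mathrm{Beta}(1,2)$ variables, standardized to mean zero and variance one.
\end{description}
For each fixed $\lambda>0$, this model satisfies Assumptions~\ref{a1}--\ref{a4}, with $c_1,c_2$ polylogarithmic and $\eta_n\le n^{-2}$.

\begin{theorem}\label{t5}
Assume C1--C3, with $\lambda$ a sufficiently large constant. Then:

(a) $\PP\{y_{n+1}\in\tilde C^{\rm jk+}\}\le1-\alpha-c/\sqrt n$.

(b) $\PP\{|x_{n+1}^\top(\tth_{/1}-\hth_{/1})|\ge c/n\}\ge c$. This also holds if C3 is replaced by $x_1\sim N(0,I/n)$.
\end{theorem}

In this model, exact Jackknife+ and Algorithm~\ref{alg} are second-order accurate and the uncorrected ALO interval is not. Part (b) shows that Theorem~\ref{t1}(a) is sharp up to logarithms within the setting of \cite{congliu}.

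Our coverage statements are marginal. Theorems~\ref{t2}--\ref{t4} need more smoothness than \cite{congliu} assumes, and we have not optimized the powers of $\log n$. We do not know whether the logarithms can be removed, or whether second-order accuracy holds for non-smooth penalties.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{\centering Appendix}
\section*{Organization}
\begin{center}
\begin{tabular}{ll}
\toprule
Section & Content\\
\midrule
\ref{s1} & Standard facts and conventions\\
\ref{s2} & Proof of Theorem~\ref{t1}\\
\ref{s3} & Two auxiliary lemmas, and the proof of Theorem~\ref{t2}\\
\ref{s4} & Proofs of Theorems~\ref{t3} and~\ref{t4}\\
\ref{s5} & Proofs of the lemmas, ending with Lemma~\ref{key}\\
\ref{s6} & Proof of Theorem~\ref{t5}\\
\bottomrule
\end{tabular}
\end{center}

\section{Existing Results}\label{s1}

\subsection{Sub-Gaussian bounds}
Under Assumption~\ref{a2}, for every fixed $u$ and every random variable $\xi\in L^2$,
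\begin{equation}\label{subg}
\PP\Bigl\{|u^\top x_1|>\frac{t\|u\|}{\sqrt n}\Bigr\}\le2e^{-ct^2},\qquad
\PP\{\|X\|>t\}\le e^{-cnt^2}\ \ (t\ge C),\qquad
\|\E[\xi x_1]\|\le\frac{C\|\xi\|_{L^2}}{\sqrt n}.
\end{equation}
The first bound is standard \cite{vershynin}. The second follows from $\E e^{cn\|Xu\|^2}\le2^n$ for unit $u$ and a $1/2$-net of size $5^p$. The third is the Cauchy--Schwarz inequality.

\subsection{Variance inequalities}
If $H$ is a function of independent variables and $H_i$ does not depend on the $i$-th of them, the Efron--Stein inequality gives $\Var H\le\sum_i\E(H-H_i)^2$ \cite{blm}. Every log-concave law on $\mathbb R$ satisfies a Poincar\'e inequality \cite{bobkov}, and its product measures do so with the same constant. Hence the Poincar\'e inequality in Theorem~\ref{t3}(a) holds for Gaussian designs satisfying Assumption~\ref{a2}, and for C3.

\subsection{Lipschitz functions}
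Order statistics are $1$-Lipschitz in the maximum norm. Locally Lipschitz functions $H_1,H_2$ are differentiable almost everywhere, with $\nabla H_1=\nabla H_2$ a.e.\ on $\{H_1=H_2\}$ and $\nabla(H_1)_+=\one\{H_1>0\}\nabla H_1$ a.e.\ \cite{evans}.

\subsection{Moment notation}
Write $\xi\prec b$ if $\|\xi\|_{L^m}\le b(m\log n)^C$ for all $m\ge2$, uniformly in any indices, and write $O_\prec(b)$ for such a variable. This relation is preserved under sums, products, conditional expectations and maxima over polynomially many indices. For maxima, use the norm of order $m\log n$.

By Markov's inequality, $\xi\prec b$ implies $|\xi|\le\tO(b)$ outside an event of probability $n^{-20}$. Consequently $\E|\xi|\one_E\le\tO(b)(\PP(E)+n^{-10})$ for every event $E$. Finally, if a vector or matrix $M$ is independent of $x_i$, then Minkowski's inequality applied to the sum over its columns gives
\begin{equation}\label{fresh}
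\|M\|_F\prec b\quad\Longrightarrow\quad\|M^\top x_i\|\prec b/\sqrt n.
\end{equation}

\section{Proof of Theorem~\ref{t1}}\label{s2}
Following \cite{rad}, stack $X$ on top of $I_p$ to form $\bar X$, with rows $\bar x_j^\top$. Put $\phi_j=\ell(y_j,\cdot)$ for $j\le n$ and $\phi_{n+l}=\lambda r_l$, so that $L(\theta)=\sum_j\phi_j(\bar x_j^\top\theta)$. Define
\[
\bar J_i=\int_0^1\nabla^2L_{/i}(\hth+t\Delta_i)\,dt,\qquad u_i=\bar X_{/i}A_i^{-1}x_i,\qquad v_i=\bar X_{/i}\Delta_i,\qquad d_i=\tth_{/i}-\hth_{/i}.
\]
All Hessians are at least $\nu I$. Since $\nabla L_{/i}(\hth)=-\psi_ix_i$ and $\nabla L_{/i}(\hth_{/i})=0$,
\begin{equation}\label{delta}
\Delta_i=\psi_i\bar J_i^{-1}x_i,\qquad d_i=\psi_i(B_i^{-1}-\bar J_i^{-1})x_i.
\end{equation}
For $M\in\{B_i,\bar J_i\}$, write $M-A_i=\bar X_{/i}^\top\diag(\gamma)\bar X_{/i}$, where $\gamma$ collects the differences of the second derivatives. Then
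\begin{equation}\label{resolvent}
\|M^{-1}x_i-A_i^{-1}x_i\|=\|M^{-1}\bar X_{/i}^\top\diag(\gamma)u_i\|\le\nu^{-1}\|\bar X\|\,\|\gamma\|\,\|u_i\|_\infty.
\end{equation}

\emph{Part (a).} Put $\delta=\sqrt{\log n/n}$. The matrix $\bar X_{/i}A_i^{-1}$ is independent of $x_i$, and $d_i,\Delta_i$ are independent of $x_0$. By \eqref{subg}, with probability at least $1-n^{-2}$ we have, for all $i$,
\[
\|X\|\le C,\qquad\|u_i\|_\infty\le C\delta,\qquad|x_0^\top d_i|\le C\delta\|d_i\|,\qquad|x_0^\top\Delta_i|\le C\delta\|\Delta_i\|.
\]
If the event in Assumption~\ref{a3}(a) also holds, then $\|\Delta_i\|\le Cc_1$ and $\|\gamma\|\le2c_2\|\Delta_i\|$. Now \eqref{delta} and \eqref{resolvent} give $\|d_i\|\le Cc_1^2c_2\delta$, which proves (a).

\emph{Part (b).} Put $\delta'=C(1+c_1+c_1^2c_2)\delta$ and $R_i=|e_i|$. On the same event, the endpoints of both intervals lie within $\delta'$ of $f(x_0^\top\hth_{/1})\pm R_{(k)}$.

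Use a star for the sample in which $(x_1,y_1)$ is replaced by $(x_0,y_0)$. Then $R_1^*=|y_0-f(x_0^\top\hth_{/1})|$. Given $(\cD,x_0)$, this variable has density at most $2K$. Both coverages therefore equal $\PP\{R_1^*\le R_{(k)}\}+O(\delta'+\eta_n)$.

For $j\ge2$, the vector $\hth_{/j}-\hth_{/j}^*=\Delta_j-\Delta_1+\Delta_1^*-\Delta_j^*$ is independent of $x_j$. Hence $\max_{j\ge2}|R_j-R_j^*|\le\delta'$ outside an event of probability $2\eta_n+O(n^{-2})$. In that case $R_{(k-1)}^*-\delta'\le R_{(k)}\le R_{(k+1)}^*+\delta'$. Up to an error $O(\delta'+\eta_n)$, the coverage thus lies between $\PP\{R_1^*\le R^*_{(k-1)}\}$ and $\PP\{R_1^*<R^*_{(k+1)}\}$. By exchangeability, the first is at least $(k-1)/n$ and the second is at most $k/n$. \qed

\section{Proof of Theorem~\ref{t2}}\label{s3}
From now on Assumptions~\ref{a1}, \ref{a2} and \ref{a4} hold. For a function of the data, $\partial_i$, $\nabla_y$ and $D$ denote its derivative in $y_i$, its gradient in $\mathbf y$ and its Jacobian in $\mathbf y$, with all covariates fixed. Put
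\[
a_i=f(x_i^\top\tth_{/i})-\mu_i,\qquad e_i^{(j)}=y_i-f(x_i^\top\hth_{/ij})\quad(j\ne i),\qquad t_i=\bigl(\phi_j'''(\bar x_j^\top\hth_{/i})\bigr)_{j\ne i}.
\]
Then $\tilde R_i=|e_i-a_i|$ and $T_i=\sum_{j\ne i}t_{ij}u_{ij}^3$. The next two lemmas are proved in Section~\ref{s5}.

\begin{lemma}\label{est}
(i) The quantities $\|X\|$, $e_i$, $\psi_i$, $\|\Delta_i\|$, $\|u_i\|$ and $\|\hth_{/i}-\hth_{/ij}\|$ are $O_\prec(1)$. Also $\E\mu_0^2+\E\mu_1^2\le C$ and $\|D\hth\|,\|D\hth_{/i}\|\le K\|X\|/\nu$.

(ii) The quantities $\|u_i\|_\infty$, $\|v_i\|_\infty$, $\|\Delta_i-\psi_iA_i^{-1}x_i\|$, $\|d_i\|$, $T_i$, $e_i-e_i^{(j)}$ and $\partial_j\mu_i$ are $O_\prec(n^{-1/2})$.

(iii) We have
\[
a_i=\tfrac12f'(x_i^\top\hth_{/i})\,\psi_i^2T_i+O_\prec(n^{-1}),\qquad
b_i=f'(x_0^\top\hth_{/i})\,\psi_i\,x_0^\top A_i^{-1}x_i+O_\prec(n^{-1}).
\]

(iv) $|a_i|+|b_i|+\|\nabla_ya_i\|+\|\nabla_yb_i\|\prec n^{-1/2}$.

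The statements about $b_i$ remain true with $\hth_{/i}$ in place of $\tth_{/i}$.
\end{lemma}

\begin{lemma}\label{pop}
(i) The density $g$ is positive and $2K$-Lipschitz on $[0,\infty)$. Moreover, $c\le q\le C$ and $g\ge c$ on $[0,2q]$.

(ii) Let $\Psi(\theta)=\E\chi(x_0,x_0^\top\theta)$, where $\chi(x,z)$ and its first two derivatives in $z$ are bounded by $C$. Then $\Psi(\hth)-\Psi(\hth_{/i})\prec n^{-1}$ and $\Var\Psi(\hth_{/i})=\tO(n^{-1})$.
\end{lemma}

Let $\Pi(\cdot|x)$ be the distribution function of $\pi(\cdot|x)$. Lemma~\ref{pop}(ii) applies to
\[
\Psi_0(\theta)=\PP\{|y_0-f(x_0^\top\theta)|\le q\},\qquad\Phi_\pm(\theta)=\E\,\pi(f(x_0^\top\theta)\pm q\,|\,x_0).
\]
By definition, $\E\Psi_0(\hth_{/1})=1-\alpha$ and $\E\Phi_+(\hth_{/1})+\E\Phi_-(\hth_{/1})=g(q)$.

\emph{Step 1: reduction to counts.} Let $Q_\tau$, $\bar Q_\tau$ and $N_\tau$ be as in Lemma~\ref{key}. Then
\[
\tilde C^{\rm jk+}=[\mu_0-Q_{-1},\ \mu_0+Q_1],\qquad
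\tilde C^{\rm mm}=[\mu_0-Q_0-\max_i(-b_i),\ \mu_0+Q_0+\max_ib_i].
\]
Replacing $Q_\tau$ by $\bar Q_\tau$ changes the coverage by $\tO(n^{-1})$. Integrate out $y_0$ and expand $\Pi(\cdot|x_0)$ at $\mu_0\pm q$. The quadratic remainders have mean $\tO(n^{-1})$, and $\E\Psi_0(\hth)=1-\alpha+\tO(n^{-1})$. Therefore
\begin{equation}\label{taylor}
\begin{aligned}
\PP\{y_0\in\tilde C^{\rm jk+}\}&=1-\alpha+\E[\omega_+(\bar Q_1-q)]+\E[\omega_-(\bar Q_{-1}-q)]+\tO(n^{-1}),\\
\PP\{y_0\in\tilde C^{\rm mm}\}&=1-\alpha+\E[(\omega_++\omega_-)(\bar Q_0-q)]+\beta_n+\tO(n^{-1}).
\end{aligned}
\end{equation}
Fix $\tau$, and let $(\omega,\Phi)$ be either $(\omega_+,\Phi_+)$ or $(\omega_-,\Phi_-)$. Put $\Lambda=\one\{Z_1\le q\}-\one\{|e_1|\le q\}$. Lemma~\ref{key}, exchangeability and $|k/n-(1-\alpha)|\le2/n$ give
\begin{equation}\label{split}
g(q)\,\E[\omega(\bar Q_\tau-q)]=\E\bigl[\omega\,(1-\alpha-\one\{|e_1|\le q\})\bigr]-\E[\omega\Lambda]+\tO(n^{-1}).
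\end{equation}
In the first term on the right, integrating out $x_0$ replaces $\omega$ by $\Phi(\hth)=\Phi(\hth_{/1})+O_\prec(n^{-1})$. Integrating out $(x_1,y_1)$ then leaves $-\mathrm{Cov}(\Phi(\hth_{/1}),\Psi_0(\hth_{/1}))+\tO(n^{-1})$. This is $\tO(n^{-1})$ by Lemma~\ref{pop}(ii).

\emph{Step 2: removing $y_1$ from the thresholds.} When $|b_1|\le q$,
\[
\one\{Z_1\le q\}=\one\{e_1\le q+a_1-\tau b_1\}-\one\{e_1<-q+a_1+\tau b_1\}.
\]
Let $a_\pm,b_\pm$ be the leading terms in Lemma~\ref{est}(iii) for $i=1$, with $\psi_1$ replaced by $\psi_\pm$. They do not depend on $y_1$. The bound on $D\hth$ holds for every $\mathbf y$, so $|\psi_1-\psi_\pm|\le C(1+\|X\|^2)|e_1\mp q|$. It follows that $\psi_\pm\prec1$ and $a_\pm,b_\pm\prec n^{-1/2}$. Together with Lemma~\ref{est}(iv), this shows that $\kappa_n,\beta_n=\tO(n^{-1/2})$.

For some $\delta=\tO(n^{-1/2})$, outside an event of probability $n^{-10}$ we have
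\[
|a_1|+|b_1|\le\delta,\qquad|a_\pm|+|b_\pm|\le\delta,\qquad|a_1-a_\pm|+|b_1-b_\pm|\le\delta|e_1\mp q|+\delta^2.
\]
When these bounds hold, the indicators of $e_1\le q+a_1-\tau b_1$ and $e_1\le q+a_+-\tau b_+$ can differ only if $|e_1-q|\le\delta$. In that case $e_1$ must lie within $2\delta^2$ of $q+a_+-\tau b_+$, an event of probability at most $4K\delta^2$. The lower threshold is treated in the same way. So, with probability $1-\tO(n^{-1})$, the variable $\Lambda$ equals
\[
\Lambda^*=\one\{e_1\le q+a_+-\tau b_+\}-\one\{e_1<-q+a_-+\tau b_-\}-\one\{|e_1|\le q\}.
\]
Let $\omega^*$ be $\omega$ with $\hth_{/1}$ in place of $\hth$. Since $\omega-\omega^*\prec n^{-1/2}$ and $\PP\{\Lambda^*\ne0\}=\tO(n^{-1/2})$, we have $\E[\omega\Lambda]=\E[\omega^*\Lambda^*]+\tO(n^{-1})$. Integrating out $y_1$ and expanding $\Pi(\cdot|x_1)$ gives
\begin{equation}\label{lambda}
\E[\omega\Lambda]=\E[\omega^*(\pi_+a_+-\pi_-a_-)]-\tau\,\E[\omega^*(\pi_+b_++\pi_-b_-)]+\tO(n^{-1}).
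\end{equation}

\emph{Step 3: evaluation.} Given $\cD_{/1}$, the covariates $x_0$ and $x_1$ are independent. The last bound in \eqref{subg} therefore yields
\begin{equation}\label{bilinear}
\E[\omega^*\pi_\pm b_\pm\mid\cD_{/1}]
=\E[\omega^*f'(x_0^\top\hth_{/1})x_0\mid\cD_{/1}]^\top A_1^{-1}\,\E[\pi_\pm\psi_\pm x_1\mid\cD_{/1}]\prec n^{-1}.
\end{equation}
The first term of \eqref{lambda} equals $\E[\Phi(\hth_{/1})(\pi_+a_+-\pi_-a_-)]$. Both factors have variance $\tO(n^{-1})$, and the second has mean $\kappa_n$. Hence \eqref{split} becomes
\[
\E[\omega(\bar Q_\tau-q)]=-\kappa_n\,\E\Phi(\hth_{/1})/g(q)+\tO(n^{-1}).
\]
Summing over the two choices of $(\omega,\Phi)$ in \eqref{taylor} proves the two ALO expansions. For exact Jackknife+, the same proof applies with $a_i=a_\pm=0$. \qed

\section{Proof of Theorems~\ref{t3} and~\ref{t4}}\label{s4}

\emph{Theorem~\ref{t3}(a).} Given $\cD_{/1}$, the gradient of $T_1$ in $x_1$ is $3A_1^{-1}\bar X_{/1}^\top(t_{1j}u_{1j}^2)_j$. Its norm is at most $C\|\bar X\|\|u_1\|_\infty\|u_1\|\prec n^{-1/2}$. The Poincar\'e inequality gives
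\begin{equation}\label{poincare}
\E\bigl(T_1-\E[T_1\mid\cD_{/1}]\bigr)^2=\tO(n^{-2}).
\end{equation}
Since $T_1$ is odd in $x_1$, its conditional mean vanishes for a symmetric design. The Cauchy--Schwarz inequality in \eqref{kappa} now gives $\kappa_n=\tO(n^{-1})$.

\emph{Theorem~\ref{t3}(b).} Let $M_i=\int_0^1\nabla^2L_{/i}(\hth_{/i}+td_i)\,dt$. Then $\nabla L_{/i}(\tth_{/i})=M_id_i$, so $\check\theta_{/i}-\hth_{/i}=B_i^{-1}(B_i-M_i)d_i$. Moreover,
\[
\|B_i-M_i\|\le K\|\bar X\|^2\bigl(\|v_i\|_\infty+\|\bar X\|\|d_i\|\bigr)\prec n^{-1/2}.
\]
Thus $\max_i\|\check\theta_{/i}-\hth_{/i}\|\prec n^{-1}$, and the endpoints of $\check C^{\rm jk+}$ and $\hat C^{\rm jk+}$ differ by $O_\prec(n^{-1})$. Since $\pi\le K$, their coverages differ by $\tO(n^{-1})$, and Theorem~\ref{t2} applies. \qed

\medskip
\emph{Theorem~\ref{t4}.} By Theorems~\ref{t2} and~\ref{t3}(a), it suffices to show that $\beta_n\ge c/\sqrt n$. Replacing $\omega_\pm$ by $\omega_\pm^*$, using Lemma~\ref{est}(iii) and factorizing as in \eqref{bilinear}, we get $\E[\omega_\pm b_1]=\tO(n^{-1})$. Since $2\max_i(\pm b_i)\ge\pm(b_1+b_2)+|b_1-b_2|$,
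\[
\beta_n\ge\tfrac12\E[\omega_+|b_1-b_2|]-\tO(n^{-1}).
\]
Assumption~\ref{a4}(c) and $\E\mu_0^2\le C$ give $\PP\{\omega_+\ge c\}\ge1/4$. It remains to show that $\PP\{|b_1-b_2|\ge c/\sqrt n\}\ge7/8$ for a small $c$.

For squared loss and $f(z)=z$, \eqref{delta} gives
\begin{equation}\label{square}
-e_1=\psi_1(1+x_1^\top\bar J_1^{-1}x_1),\qquad0\le x_1^\top\bar J_1^{-1}x_1\le\|x_1\|^2/\nu.
\end{equation}
By \eqref{alo}, $\tth_{/1}-\tth_{/2}=J^{-1}(h_1x_1-h_2x_2)$ for scalars $h_1,h_2$ with $|h_1|\ge|\psi_1|$. With probability tending to one, $\|x_1\|+\|J\|\le C$ and $x_1$ is at distance at least $c$ from the span of $x_2$. Indeed, the squared distance is at least $(Kn)^{-1}$ times a $\chi^2_{p-1}$ variable. On this event $\|\tth_{/1}-\tth_{/2}\|\ge c|e_1|$. Given $\cD$, the variable $b_1-b_2$ is then centered Gaussian with variance at least $ce_1^2/n$. Since $\PP\{|e_1|\le u\}\le2Ku$, the claim follows. \qed

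\section{Proof of lemmas}\label{s5}

\subsection{Proof of Lemma~\ref{est}}
\emph{(i).} Strong convexity gives
\[
\|\hth_{/i}\|\le\|\nabla L_{/i}(0)\|/\nu\le C(1+\|X\|)(\sqrt n+\|\mathbf y\|),
\]
and the same bound holds for $\hth$. Thus $\|\hth_{/i}\|\prec\sqrt n$ and $\E\|\hth\|^2+\E\|\hth_{/i}\|^2\le Cn$. By independence, $\E\mu_0^2+\E\mu_1^2\le C$, $x_i^\top\hth_{/i}\prec1$ and $e_i\prec1$.

By \eqref{delta}, $\psi_i\,x_i^\top\Delta_i\ge0$. Monotonicity of $\dot\ell(y_i,\cdot)$ then gives $|\psi_i|\le|\dot\ell(y_i,x_i^\top\hth_{/i})|\prec1$, and hence $\|\Delta_i\|\prec1$. The same argument for the sample $\cD_{/i}$ bounds $\|\hth_{/i}-\hth_{/ij}\|$. Also $\|u_i\|\le\|\bar X\|^2/\nu$. Finally, the implicit function theorem gives
\begin{equation}\label{jac}
D\hth=-J^{-1}X^\top\diag(w),\qquad D\hth_{/i}=-A_i^{-1}X^\top\diag(w^{(i)}),
\end{equation}
where $w_j=\partial_y\dot\ell(y_j,x_j^\top\hth)$, $w_j^{(i)}=\partial_y\dot\ell(y_j,x_j^\top\hth_{/i})$ for $j\ne i$, and $w^{(i)}_i=0$.

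\emph{(ii).} By \eqref{fresh}, $\|u_i\|_\infty$, $e_i-e_i^{(j)}$ and $\partial_j\mu_i$ are $O_\prec(n^{-1/2})$. Hence $|T_i|\le K\|u_i\|_\infty\|u_i\|^2\prec n^{-1/2}$. In \eqref{resolvent} we now have $\|\gamma\|\le K\|v_i\|\prec1$, so its left side is $O_\prec(n^{-1/2})$. With \eqref{delta}, this bounds $\|\Delta_i-\psi_iA_i^{-1}x_i\|$ and $\|d_i\|$. It also gives $\|v_i-\psi_iu_i\|\prec n^{-1/2}$, which bounds $\|v_i\|_\infty$.

\emph{(iii).} Put $z=\bar X\hth$. Taylor's formula for $\nabla L_{/i}$ between $\hth$ and $\hth_{/i}$ reads
\begin{equation}\label{rho}
B_id_i=\bar X_{/i}^\top\rho_i,\qquad\rho_{ij}=v_{ij}^2\int_0^1(1-t)\,\phi_j'''(z_j+tv_{ij})\,dt.
\end{equation}
Therefore $\|\rho_i\|\le K\|v_i\|_\infty\|v_i\|\prec n^{-1/2}$, and
\begin{equation}\label{rho2}
\bigl\|\rho_i-\tfrac12\psi_i^2(t_{ij}u_{ij}^2)_j\bigr\|\le K\|v_i\|_\infty^2\|v_i\|+K\|v_i-\psi_iu_i\|\,\|v_i+\psi_iu_i\|_\infty\prec n^{-1}.
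\end{equation}
Using \eqref{resolvent} once more,
\[
x_i^\top d_i=(\bar X_{/i}B_i^{-1}x_i)^\top\rho_i=u_i^\top\rho_i+O_\prec(n^{-1})=\tfrac12\psi_i^2T_i+O_\prec(n^{-1}).
\]
By (ii) and \eqref{fresh}, both $x_0^\top\Delta_i$ and $x_0^\top(\Delta_i+d_i)$ equal $\psi_ix_0^\top A_i^{-1}x_i+O_\prec(n^{-1})$, which is $O_\prec(n^{-1/2})$. A Taylor expansion of $f$ proves (iii) and the bounds on $a_i,b_i$ in (iv).

\emph{(iv).} We first show that $\|Dd_i\|\prec n^{-1/2}$. Let $\partial_h$ be the derivative in $\mathbf y$ along a unit vector $h$, and put $h_j=0$ for $j>n$. The following bounds hold for the supremum over $h$. By (i), $\|\partial_hz\|+\|\partial_hv_i\|\prec1$, so $\|\partial_hB_i\|\le K\|\bar X\|^2(1+\|\partial_hz\|)\prec1$. From \eqref{rho},
\[
|\partial_h\rho_{ij}|\le C|v_{ij}|\,|\partial_hv_{ij}|+Cv_{ij}^2\bigl(|h_j|+|\partial_hz_j|+|\partial_hv_{ij}|\bigr),
\]
so $\|\partial_h\rho_i\|\prec n^{-1/2}$. The claim follows from $\partial_hd_i=B_i^{-1}(\bar X_{/i}^\top\partial_h\rho_i-(\partial_hB_i)d_i)$.

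Next, $\|J-A_i\|_F\le K\|\bar X\|^2(1+\|v_i\|)$ and $\|w-w^{(i)}\|\le K(1+\|v_i\|)$. By \eqref{jac},
\[
D\Delta_i=J^{-1}(A_i-J)A_i^{-1}X^\top\diag(w)+A_i^{-1}X^\top\diag(w-w^{(i)})
\]
has Frobenius norm $O_\prec(1)$. So \eqref{fresh} gives $\|x_0^\top D\Delta_i\|\prec n^{-1/2}$. Finally,
\begin{align*}
\|\nabla_ya_i\|&\le K\|x_i^\top Dd_i\|+K|x_i^\top d_i|\,\|x_i^\top D\hth_{/i}\|,\\
\|\nabla_yb_i\|&\le K\|x_0^\top D(\Delta_i+d_i)\|+K|x_0^\top(\Delta_i+d_i)|\,\|x_0^\top D\hth\|,
\end{align*}
and both right sides are $O_\prec(n^{-1/2})$. For the exact version of $b_i$, omit $d_i$. \qed

\subsection{Proof of Lemma~\ref{pop}}
\emph{(i).} For $t\ge0$ we have $g(t)=\E[\pi(\mu_1+t|x_1)+\pi(\mu_1-t|x_1)]$, which is $2K$-Lipschitz and at most $2K$. Choose a constant $M$ with $\PP\{|\mu_1|>M\}\le1/4$. Assumption~\ref{a4}(c) gives $g\ge c_{M+u}/4$ on $[0,u]$ for every $u$. The bounds on $q$ follow from $1-\alpha\le2Kq$ and $\alpha\le\E e_1^2/q^2$.

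\emph{(ii).} By \eqref{subg}, $\|\nabla\Psi\|\le C/\sqrt n$, and by Assumption~\ref{a2}, $\|\nabla^2\Psi\|\le C/n$. Lemma~\ref{est} then gives
\[
\Psi(\hth)-\Psi(\hth_{/i})=-\psi_i\,\nabla\Psi(\hth_{/i})^\top A_i^{-1}x_i+O_\prec(n^{-1}).
\]
The leading term is $O_\prec(n^{-1})$ by \eqref{fresh}. The Efron--Stein inequality yields $\Var\Psi(\hth)=\tO(n^{-1})$, and the same bound for $\Psi(\hth_{/i})$ follows. \qed

\subsection{Leave-one-out averages of indicators}
By Lemma~\ref{est}, there are $\varepsilon=(\log n)^C/\sqrt n$ and an event $\Omega$ with $\PP(\Omega^c)\le n^{-10}$ on which, for all $i\ne j$,
\begin{equation}\label{omega}
|a_i|,\ \ |b_i|,\ \ \|\nabla_ya_i\|,\ \ \|\nabla_yb_i\|,\ \ |e_i-e_i^{(j)}|,\ \ |\partial_j\mu_i|,\ \ n^{-1/2}\|\hth_{/i}-\hth_{/ij}\|\ \le\ \varepsilon.
\end{equation}
The next lemma uses the classical leave-two-out covariance argument; see \cite{devroye}.

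\begin{lemma}\label{loo}
Let $w(x,y)$ satisfy $\E w(x_1,y_1)^2\le C$ and $|w(x,y)|\pi(y|x)\le C$, and write $w_i=w(x_i,y_i)$. For an interval $\mathcal I$, let $H(\theta)=\E[w_0\one\{y_0-f(x_0^\top\theta)\in\mathcal I\}]$ and $\xi_i=w_i\one\{e_i\in\mathcal I\}-H(\hth_{/i})$. Then $\|n^{-1}\sum_i\xi_i\|_{L^2}=\tO(n^{-1/2})$, uniformly in $\mathcal I$.
\end{lemma}

\begin{proof}
For $i\ne j$, define $\xi_i^{(j)}$ by using $\hth_{/ij}$ in place of $\hth_{/i}$. Both $\xi_i$ and $\xi_i^{(j)}$ have mean zero given $\cD_{/i}$, and $\xi_j^{(i)}$ is a function of $\cD_{/i}$. Hence
\[
\E\xi_i\xi_j=\E(\xi_i-\xi_i^{(j)})(\xi_j-\xi_j^{(i)}).
\]
We have $|H(\theta)-H(\theta')|\le C\E|x_0^\top(\theta-\theta')|\le C\|\theta-\theta'\|/\sqrt n$. So on $\Omega$,
\[
|\xi_i-\xi_i^{(j)}|\le|w_i|\,\one\{e_i^{(j)}\text{ is within }\varepsilon\text{ of an endpoint of }\mathcal I\}+C\varepsilon.
\]
Given $\cD_{/ij}$, this upper bound and its counterpart for $j$ are independent, and each has mean at most $C\varepsilon$. The contribution of $\Omega^c$ is at most $C\,\PP(\Omega^c)^{1/2}$, because $(1+|w_i|)(1+|w_j|)$ is bounded in $L^2$. Thus $|\E\xi_i\xi_j|\le C\varepsilon^2$, while $\E\xi_i^2\le C$.
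\end{proof}

\subsection{Proof of Lemma~\ref{key}}
We have $Z_i=|e_i-a_i|+\tau b_i$, with $a_i=0$ in the exact case. On $\Omega$, $Z_i$ is within $2\varepsilon$ of $|e_i|$. Take $n$ large enough that $\varepsilon<\min(q,1)/8$. Let $\sigma(u)=\max(-1,\min(1,4u/q))$ be a Lipschitz version of the sign function. On $\Omega$, the inequality $Z_i>q/2$ implies $|e_i|>q/4$, so that $\sigma(e_i)=\sign(e_i)$ and $\sigma'(e_i)=0$.

\emph{Step 1: estimates at a fixed threshold.} Define
\[
W(t)=\frac1n\sum_i(1+|s_i|)\,\one\{\bigl||e_i|-t\bigr|\le3\varepsilon\},\qquad
\hat g(t)=-\frac1n\sum_i\sigma(e_i)\,s_i\,\one\{Z_i>t\}.
\]
We claim that
\begin{equation}\label{fixed}
\sup_{t\in\mathbb R}\|W(t)\|_{L^2}+\sup_{|t-q|\le q/2}\Bigl(\Bigl\|\frac{N(t)}n-G(t)\Bigr\|_{L^2}+\|\hat g(t)-g(t)\|_{L^2}\Bigr)=\tO(n^{-1/2}).
\end{equation}
For $W$, apply Lemma~\ref{loo} with $w_i=1+|s_i|$ to at most two intervals of length $O(\varepsilon)$, for which $H\le C\varepsilon$.

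In $N(t)/n$ and $\hat g(t)$, replace $Z_i$ by $|e_i|$ and $\sigma$ by $\sign$. On $\Omega$ the change is at most $W(t)$. On $\Omega^c$ it is at most $C+2|n^{-1}\sum_i(|s_i|-\E|s_i|)|$, which contributes $O(n^{-1/2})$ in $L^2$. For any $\mu$ and any $t>0$,
\[
-\int\sign(y-\mu)\,\one\{|y-\mu|>t\}\,\pi'(y|x)\,dy=\pi(\mu+t|x)+\pi(\mu-t|x).
\]
By Lemma~\ref{loo}, each of the two modified averages is therefore within $\tO(n^{-1/2})$ in $L^2$ of $n^{-1}\sum_i\Psi(\hth_{/i})$. Here $\Psi$ is as in Lemma~\ref{pop}(ii), with
\[
\chi(x,z)=\Pi(f(z)+t|x)-\Pi(f(z)-t|x)\quad\text{and}\quad\chi(x,z)=\pi(f(z)+t|x)+\pi(f(z)-t|x),
\]
respectively. The means of $\Psi(\hth_{/i})$ are $G(t)$ and $g(t)$, and the variances are $\tO(n^{-1})$. This proves \eqref{fixed}.

\emph{Step 2: localization of $Q$.} Let $0<u\le q/2$. If $|Q-q|\ge u$, then $N(q-u)\ge k$ or $N(q+u/2)<k$. Since $g\ge c$ on $[0,2q]$, this forces $|N(t)/n-G(t)|+2/n\ge cu$ at one of these two thresholds. By \eqref{fixed} and Chebyshev's inequality,
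\begin{equation}\label{tail}
\PP\{|Q-q|\ge u\}\le\min\bigl(1,\ \tO(n^{-1})/u^2\bigr).
\end{equation}
Taking $u=q/2$, and integrating against $2u\,du$ over $(0,q/2]$, gives the first assertion of the lemma. For any measurable process $S(t)$, Fubini's theorem, the Cauchy--Schwarz inequality and \eqref{tail} also give
\begin{equation}\label{window}
\begin{aligned}
\E\int_{|t-q|\le|\bar Q-q|+\varepsilon}|S(t)|\,dt
&\le\sup_t\|S(t)\|_{L^2}\Bigl(2\varepsilon+2\int_0^{q/2}\PP\{|Q-q|\ge u\}^{1/2}du\Bigr)\\
&=\tO(n^{-1/2})\sup_t\|S(t)\|_{L^2}.
\end{aligned}
\end{equation}

\emph{Step 3: integration by parts.} Define
\[
V_i=\sigma(e_i)\int_q^{\bar Q}\one\{Z_i>t\}\,dt=\sigma(e_i)\bigl[(Z_i-q)_+-(Z_i-\bar Q)_+\bigr].
\]
The function $\omega V_i$ is bounded and locally Lipschitz in $\mathbf y$. By Lemma~\ref{est}, $\|\nabla_y\omega\|\prec1$ and $|\partial_i\bar Q|\le\max_j|\partial_iZ_j|\prec1$, so $\partial_iV_i\prec1$. Given the covariates, the $y_i$ are independent with densities $\pi(\cdot|x_i)$. Integrating by parts in each $y_i$ gives
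\begin{equation}\label{ibp}
\E\Bigl[\omega\sum_i\partial_iV_i\Bigr]+\E\sum_iV_i\,\partial_i\omega=-\E\Bigl[\omega\sum_iV_is_i\Bigr]=n\,\E\Bigl[\omega\int_q^{\bar Q}\hat g(t)\,dt\Bigr].
\end{equation}
The second term on the left is at most $\sqrt n\,\E[|\bar Q-q|\,\|\nabla_y\omega\|]=\tO(1)$ in absolute value. On the right, replacing $\hat g$ by $g$ costs $\tO(1)$, by \eqref{window} with $S=(\hat g-g)\one_{[q/2,3q/2]}$. Replacing $g(t)$ by $g(q)$ then costs at most $Cn\E(\bar Q-q)^2=\tO(1)$. So the right side equals $ng(q)\E[\omega(\bar Q-q)]+\tO(1)$, and \eqref{bahadur} will follow from
\begin{equation}\label{div}
\E\Bigl|\sum_i\partial_iV_i-(k-N(q))\Bigr|=\tO(1).
\end{equation}

\emph{Step 4: the divergence.} The variable in \eqref{div} is $O_\prec(n)$, and $\Omega'=\Omega\cap\{|Q-q|<q/2\}$ has probability $1-\tO(n^{-1})$. It is therefore enough to work on $\Omega'$. There, \eqref{omega} shows that whenever $Z_i>q/2$,
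\[
|\sigma(e_i)\,\partial_iZ_i-1|\le2\varepsilon,\qquad|\partial_iZ_j|\le3\varepsilon\quad(j\ne i).
\]
In particular, $\partial_i(Z_i-Z_j)\ne0$. This derivative vanishes a.e.\ on $\{Z_i=Z_j\}$, so almost surely there are no ties above $q/2$, and $N(Q)=k$. Almost surely on $\Omega'$,
\[
\partial_iV_i=\bigl(\one\{Z_i\le Q\}-\one\{Z_i\le q\}\bigr)\sigma(e_i)\,\partial_iZ_i+\zeta_i\,\partial_iQ,\qquad\zeta_i=\sign(e_i)\one\{Z_i>Q\}.
\]
The differences of indicators all have the same sign and sum to $k-N(q)$. Hence
\[
\Bigl|\sum_i\partial_iV_i-(k-N(q))\Bigr|\le2\varepsilon\,|k-N(q)|+\Bigl|\sum_i\zeta_i\,\partial_iQ\Bigr|.
\]
The first term on the right has mean $\tO(1)$ by \eqref{fixed}.

\emph{Step 5: the derivative of the quantile.} Let $j$ be the index with $Z_j=Q$. Then $\zeta_j=0$ and, almost surely, $\nabla_yQ=\nabla_yZ_j$. For $i\ne j$ we have $\partial_iZ_j=-\sign(e_j)(\partial_i\mu_j+\partial_ia_j)+\tau\partial_ib_j$. Since $\|\zeta\|\le\sqrt n$, \eqref{omega} gives
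\[
\Bigl|\sum_i\zeta_i\,\partial_iQ\Bigr|\le2\sqrt n\,\varepsilon+\Bigl|\sum_{i\ne j}\zeta_i\,\partial_i\mu_j\Bigr|.
\]
To separate $\zeta$ from $x_j$, put $\zeta_i^{(j)}(t)=\sign(e_i^{(j)})\one\{|e_i^{(j)}|>t\}$ for $i\ne j$, and $\zeta_j^{(j)}(t)=0$. We have $\zeta_i=\zeta_i^{(j)}(Q)$ unless $|e_i|$ is within $2\varepsilon$ of $Q$. The number of such $i$ is at most $nW(t)$ for every $t$ with $|t-Q|\le\varepsilon$, and each contributes at most $2\varepsilon$. Averaging over these $t$ gives
\begin{equation}\label{cross}
\Bigl|\sum_{i\ne j}\zeta_i\,\partial_i\mu_j\Bigr|\le n\int_{|t-Q|\le\varepsilon}W(t)\,dt+K\max_{1\le j'\le n}\sup_{t\ge0}\bigl|x_{j'}^\top(D\hth_{/j'})\,\zeta^{(j')}(t)\bigr|.
\end{equation}
On $\Omega'$, the first term has mean $\tO(1)$ by \eqref{fixed} and \eqref{window}.

For a fixed $j'$, every value of $\zeta^{(j')}(t)$ is attained at one of the $n$ points $t=0$ or $t=|e_i^{(j')}|$, $i\ne j'$. The corresponding vectors $(D\hth_{/j'})\zeta^{(j')}(t)$ are functions of $\cD_{/j'}$ and have norm $O_\prec(\sqrt n)$. By \eqref{fresh}, the second term of \eqref{cross} is a maximum of $n^2$ variables that are $O_\prec(1)$, so its mean is $\tO(1)$. This proves \eqref{div} and the lemma. \qed

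\section{Proof of Theorem~\ref{t5}}\label{s6}

\emph{Part (a).} Let $\lambda\ge1$ and $\nu=\lambda$. In this part, $c$, $C$ and $O(\cdot)$ do not depend on $\lambda$, while $\tO(\cdot)$ may. The event $\mathcal E=\{\|X_{/1}\|\le C,\ \|\mathbf y_{/1}\|\le C\sqrt n\}$ depends only on $\cD_{/1}$ and has probability at least $1-e^{-cn}$.

We have $\|\hth_{/1}\|\le\|X_{/1}\|\|\mathbf y_{/1}\|/\lambda$. Hence $\E e_1^2\le C$, and $c\le q\le C$ as in Lemma~\ref{pop}. On $\mathcal E$ it also follows that $\E[\mu_1^2\mid\cD_{/1}]\le C/\lambda^2$ and that, for large $\lambda$, at least half the coordinates of $\hth_{/1}$ lie in $[-1,1]$.

Since $\|x_1\|\le C$ under C3, \eqref{square} gives $\psi_\pm^2=q^2+O(1/\lambda)$. Write $\pi$ for the $N(1,1)$ density. On $\mathcal E$, for large $\lambda$,
\begin{equation}\label{asym}
\E[\pi_+\psi_+^2-\pi_-\psi_-^2\mid\cD_{/1}]=q^2\bigl(\pi(q)-\pi(-q)\bigr)+O(1/\lambda)\ge c.
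\end{equation}
The standardized $\mathrm{Beta}(1,2)$ law has third moment $m_3=2\sqrt2/5$, and $r_l'''=\sech^2$. Thus
\[
\bar T:=\E[T_1\mid\cD_{/1}]=\frac{m_3\lambda}{n^{3/2}}\sum_l\sech^2(\hth_{/1,l})\sum_{l'}(A_1^{-1})_{ll'}^3.
\]
Write $A_1=\Gamma+X_{/1}^\top X_{/1}$, where $\Gamma$ is diagonal with entries in $[\lambda,3\lambda]$. On $\mathcal E$ we have $\|A_1^{-1}-\Gamma^{-1}\|\le C/\lambda^2$. Bounding the $\ell_3$ norm of the off-diagonal part of a row by its Euclidean norm, we get, for large $\lambda$,
\[
\sum_{l'}(A_1^{-1})_{ll'}^3\ge\Bigl(\frac1{3\lambda}-\frac C{\lambda^2}\Bigr)^3-\Bigl(\frac C{\lambda^2}\Bigr)^3\ge\frac c{\lambda^3}.
\]
So $\bar T\ge c/(\lambda^2\sqrt n)$ on $\mathcal E$. The bound \eqref{poincare} did not use symmetry, and it allows us to replace $T_1$ by $\bar T$ in \eqref{kappa} at a cost $\tO(n^{-1})$. With \eqref{asym}, this gives $\kappa_n\ge c/(\lambda^2\sqrt n)-\tO(n^{-1})$. Theorem~\ref{t2} now proves (a).

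\emph{Part (b).} Fix $\lambda$ as above and let constants depend on it. The argument applies to both designs. Put
\[
U=\lambda\sum_l\sech^2(\hth_{/1,l})\,(A_1^{-1}x_1)_l^2.
\]
On $\mathcal E$ we have $\E[U\mid\cD_{/1}]\ge c$, and the Poincar\'e inequality gives $\Var(U\mid\cD_{/1})\le C/n$. Hence $U\ge c$ with probability tending to one.

For squared loss, only the penalty coordinates of $\rho_1$ are nonzero. By \eqref{rho}, \eqref{rho2} and the Cauchy--Schwarz inequality,
\[
\|B_1\|\,\|d_1\|\ge\|\rho_1\|\ge\frac{\psi_1^2U}{2\sqrt n}-O_\prec(n^{-1}).
\]
On $\mathcal E$, $\|B_1\|\le C$. By \eqref{square} and the bounded density of $e_1$, $|\psi_1|\ge c$ with probability at least $3/4$. Therefore $\|d_1\|\ge c/\sqrt n$ with probability at least $1/2$. Given $\cD$, the variable $x_0^\top d_1$ has second moment $\|d_1\|^2/n$ and fourth moment at most $C\|d_1\|^4/n^2$. The Paley--Zygmund inequality completes the proof. \qed

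\end{document}
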